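# Short Proofs of Stability for Gain-Only PDE Backstepping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vazquez and Krstic showed that backstepping controllers remain exponentially stabilizing when the gain is replaced by a neural-operator approximation with uniform error below an explicit threshold. They treat four linear plants on an interval, with Lipschitz coefficients: a hyperbolic PIDE, a reaction-diffusion equation with Dirichlet or Neumann actuation, and a 2×2 hyperbolic system. We give simpler proofs, taking as given, as they do, the nominal design and the existence of closed-loop solutions. For the hyperbolic plants, Gronwall's inequality in the space variable replaces the inverse transformation, its kernel bounds and the Lyapunov analysis. For Dirichlet actuation, one substitution reduces the $H^1$ analysis to a single energy identity. The PIDE and Dirichlet theorems are recovered as stated, with larger thresholds. The other two are false as printed. We prove the Neumann theorem after correcting a sign in the control law. For the 2×2 system we prove a valid explicit threshold, which implies the printed theorem when the denominator of the printed threshold is large enough.

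**Keywords:** PDE backstepping, gain approximation, neural operators, characteristics, exponential stability

**MR Subject Classification:** 35Q93, 93C20, 93D15

## 1 Introduction

### 1.1 Backstepping with learned gains

A backstepping controller is computed from a kernel on a triangle, and this kernel changes with the plant. Bhan, Shi and Krstic [2, 3] proposed learning the map from coefficients to kernel with a neural operator. Vazquez and Krstic [1] observed that it suffices to learn the gain, the function of one variable that enters the control law. They keep the exact kernel in the analysis, so the learning error affects only a boundary condition of the target system.

Their main result consists of four stabilization theorems, [1, Theorems 3, 6, 7 and 10], one for each plant. Each gives an explicit admissible error and an explicit decay rate.

### 1.2 Contribution of this work

We keep the exact transformation and simplify the analysis that follows it.

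For the hyperbolic plants, we use backstepping only to learn that the state at the uncontrolled end is a delayed copy of the control error. Integrating the *original* plant in $x$ from that end then bounds the present state by a small multiple of its recent past. No inverse transformation or kernel estimate is involved.

For Dirichlet actuation, we subtract from the target state the linear function with the same boundary values. The $H^1$ estimate then follows from one multiplication and the Cauchy–Schwarz inequality. For Neumann actuation, the energy estimate of [1] is already short and we only streamline it. Both parabolic cases need one kernel bound, which we prove in a few lines.

The results compare with those of [1] as follows.

- Theorems 1 and 2 contain the PIDE and Dirichlet theorems, including their thresholds and rates.
- Theorem 3 contains the Neumann theorem once the sign of $q$ in the control law is corrected. With the printed sign, the claim fails even for the exact gain.
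- Theorem 4 gives an explicit threshold for every decay rate of the 2×2 system. The threshold printed in [1] is not valid for all parameters. Section 4.3 gives a counterexample and a condition under which the printed statement holds. It also shows that Theorem 4 covers the threshold obtained by repairing the proof in [1].

### 1.3 Comparison of approaches

The only earlier proofs of these explicit statements known to us are those of [1]. They use an inverse transformation and a Lyapunov functional for every plant. The Dirichlet proof combines two functionals, a trace inequality and three tuning parameters. The 2×2 proof estimates a target system with two Volterra terms.

Stability under sufficiently accurate approximation of a backstepping law has also been obtained by Lyapunov methods [4], spectral perturbation [5] and resolvent estimates [6, Proposition A.2]. Our proofs need no spectral or resolvent theory.

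The individual tools are not new. Treating $x$ as the evolution variable is classical in hyperbolic control [7] and underlies flatness-based design [8]. Krstic [9] uses a recursion over time windows for a learned controller of a nonlinear transport equation, but returns to the plant through the inverse transformation. Lifting a boundary value into the domain goes back to Fattorini [10], and to Greiner [11] for perturbed boundary conditions. The constant $\sqrt3$ in Theorem 2 appears in the $L^2$ small-gain theorem of Karafyllis and Krstic [12, Theorem 3.2], which rests on an eigenfunction expansion. Lemma 1 is a version of the classical estimate for transformation operators [13].

### 1.4 Conventions

We write $\|\cdot\|$ for the $L^2(0,1)$ norm, $u(t)$ for $u(\cdot,t)$, and $\mathcal T=\{0\le\xi\le x\le1\}$. Plant coefficients are Lipschitz. An approximate gain has *accuracy* $\epsilon$ if it differs from the exact gain by at most $\epsilon$ on $[0,1]$. Nothing else about the neural operator is used, and we do not revisit its existence.

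We import only the nominal designs [14–16], which define the exact gains and are stated where needed. Kernel equations are understood in integrated form along characteristics. In that form the kernels depend continuously on the coefficients, so the transformation identities pass from smooth to Lipschitz coefficients by approximation.

As in [1], the theorems are estimates for solutions whose existence is assumed. On bounded time intervals, we take solutions in $C^1_tL^2_x\cap C_tH^1_x$ for the hyperbolic plants and in $H^1_tL^2_x\cap L^2_tH^2_x$ for the parabolic ones. The estimates extend to limits of such solutions.

Each estimate holds for $t\ge t_0$, and by time invariance we take $t_0=0$ in the proofs. The constant $M$ depends only on the constants in the hypotheses and on norms of the exact kernels.

### 1.5 Structure of this paper

Section 2 introduces the hyperbolic argument on the PIDE. Section 3 treats the two reaction-diffusion problems, and Section 4 the 2×2 system. Section 5 concludes.

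## 2 1-D hyperbolic PIDE

The first plant is

$$
u_t=u_x+g(x)u(0,t)+\int_0^x f(x,y)u(y,t)\,dy,\qquad u(1,t)=U(t),
\tag{2.1}
$$

where $|f|\le B_f$ and $|g|\le B_g$. Put $B=B_f+B_g$.

### 2.1 Backstepping feedback law design

By [14], the equations

$$
K_x+K_\xi=\int_\xi^xK(x,s)f(s,\xi)\,ds-f(x,\xi),\qquad
K(x,0)=\int_0^xK(x,s)g(s)\,ds-g(x)
$$

have a unique continuous solution on $\mathcal T$. For any input, $w=u-\int_0^xK(x,\xi)u(\xi,t)\,d\xi$ satisfies $w_t=w_x$. The exact gain is $K_1=K(1,\cdot)$.

Since $u(0,t+1)=w(0,t+1)=w(1,t)$, we have

$$
u(0,t+1)=U(t)-\int_0^1K_1(\xi)u(\xi,t)\,d\xi .
\tag{2.2}
$$

This identity is all we need from the design.

### 2.2 Stabilization under approximate gain feedback

**Theorem 1.** *Let $\rho>0$, and let $\hat K_1$ have accuracy $\epsilon<e^{-B-\rho}$. Under the feedback $U=\int_0^1\hat K_1u\,d\xi$, the solutions of (2.1) satisfy*

$$
\|u(t)\|\le Me^{-\rho(t-t_0)}\|u(t_0)\|.
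$$

*Proof.* Fix $t\ge1$ and consider the triangle

$$
\Delta=\{(x,s):0\le x\le1,\ t\le s\le t+1-x\}.
$$

Let $m(x)$ be the maximum of $|u(y,s)|$ over the points of $\Delta$ with $y\le x$. From any point of $\Delta$, both the characteristic $x+s=\text{const}$ and the line $s=\text{const}$ reach $x=0$ within $\Delta$. Along the characteristic, $du/dx=u_x-u_t$, which by (2.1) has modulus at most $Bm(x)$. Hence $m(x)\le m(0)+B\int_0^xm$. Gronwall's inequality and (2.2) give

$$
\|u(t)\|\le m(1)\le e^{B}\max_{t\le s\le t+1}|u(0,s)|
\le\epsilon e^{B}\max_{t-1\le s\le t}\|u(s)\|.
$$

Thus $n(t)=e^{\rho t}\|u(t)\|$ satisfies $n(t)\le\epsilon e^{B+\rho}\max_{[0,t]}n$ for $t\ge1$. The factor is less than one, so a positive maximum of $n$ over $[0,t]$ cannot be attained after time $1$. Therefore $n\le\max_{[0,1]}n$ at all times.

On $[0,1]$ a crude growth bound suffices. Multiplying (2.1) by $2u$ and integrating,

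$$
\frac{d}{dt}\|u\|^2\le U^2-u(0,t)^2+2B_g|u(0,t)|\,\|u\|+2B_f\|u\|^2
\le\big(\|\hat K_1\|^2+B_g^2+2B_f\big)\|u\|^2 .
$$

Hence $\max_{[0,1]}n\le M\|u(0)\|$. ∎

For $c>0$, the hypothesis of [1, Theorem 3] is $\epsilon<\sqrt{c/(2e^c)}\,/(1+Be^B)$. Since $c/2\le e^{c/2}$ and $e^B\le1+Be^B$, it implies $\epsilon<e^{-B-c/4}$. Theorem 1 then gives the rate $c/4$, and in particular the rate $c/8$ stated there.

## 3 Reaction-diffusion equation

The second plant is

$$
u_t=u_{xx}+\lambda(x)u,\qquad|\lambda|\le B_\lambda .
\tag{3.1}
$$

In the Dirichlet case, $u(0,t)=0$ and $u(1,t)=U(t)$. In the Neumann case, $u_x(0,t)=0$ and $u_x(1,t)=U(t)$. Fix a design parameter $c\ge0$ and put $B=B_\lambda+c$.

### 3.1 Backstepping feedback law design

By [15], there are unique kernels $K,L\in C^1(\mathcal T)$ with

$$
\begin{gathered}
K_{xx}-K_{\xi\xi}=(\lambda(\xi)+c)K,\qquad L_{xx}-L_{\xi\xi}=-(\lambda(x)+c)L,\\
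K(x,x)=L(x,x)=-\frac12\int_0^x(\lambda(s)+c)\,ds,
\end{gathered}
\tag{3.2}
$$

and, at $\xi=0$, either $K=L=0$ (Dirichlet) or $K_\xi=L_\xi=0$ (Neumann). The transformations

$$
w=u-\int_0^xK(x,\xi)u(\xi,t)\,d\xi,\qquad
u=w+\int_0^xL(x,\xi)w(\xi,t)\,d\xi
\tag{3.3}
$$

are mutually inverse. They turn (3.1) into $w_t=w_{xx}-cw$ and preserve the boundary condition at $x=0$. As the kernels are $C^1$, both transformations are bounded on $L^2$ and on $H^1$.

The exact gains and the implemented feedback laws are

$$
K_1=K(1,\cdot),\qquad U=\int_0^1\hat K_1u\,d\xi\qquad\text{(Dirichlet)},
\tag{3.4}
$$

$$
K_1=K_x(1,\cdot)+qK(1,\cdot),\qquad
U=(K(1,1)-q)u(1,t)+\int_0^1\hat K_1u\,d\xi\qquad\text{(Neumann)},
\tag{3.5}
$$

where $q>0$. Evaluating (3.3) and its derivative at $x=1$ gives, respectively,

$$
w(1,t)=\ell(w),\qquad\qquad w_x(1,t)+qw(1,t)=\ell(w),
\tag{3.6}
$$

where $\ell$ is the time-independent linear functional

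$$
\ell(w)=\int_0^1(\hat K_1-K_1)(x)\Big[w(x)+\int_0^xL(x,\xi)w(\xi)\,d\xi\Big]dx .
$$

**Remark 1.** In [1], $q$ has the opposite sign in both formulas of (3.5). With the exact gain, that law produces $w_x(1,t)=qw(1,t)$. Then $w=e^{(k^2-c)t}\cosh kx$, with $k\tanh k=q$, is a solution that violates the claimed rate $c+\frac18$. The proof in [1] analyzes the boundary condition in (3.6), so (3.5) is the intended law.

### 3.2 Size of the boundary perturbation

**Lemma 1.** *If $\hat K_1$ has accuracy $\epsilon$, then in both cases*

$$
|\ell(w)|\le\gamma\|w\|\quad\text{for all }w\in L^2(0,1),\qquad\gamma:=\epsilon e^{B/2}.
$$

*Proof.* Extend $L$ to $|\xi|\le x$ as an odd (Dirichlet) or even (Neumann) function of $\xi$. The extension is $C^1$ and satisfies the same wave equation. For $0\le\xi\le x$, put $x_\pm=(x\pm\xi)/2$. Integrating (3.2) over a characteristic rectangle gives

$$
L(x,\xi)=L(x_+,x_+)+L(x_-,-x_-)
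-\int_0^{x_-}\!\!\int_0^{x_+}(\lambda(r+s)+c)L(r+s,r-s)\,dr\,ds .
$$

Let $m(x)=\max_{|\xi|\le x}|L(x,\xi)|$. The first two terms total at most $Bx/2$ in modulus. The inner integral is at most $B\int_0^xm$, and $x_-\le\frac12$. Hence $m(x)\le\frac B2\int_0^x(1+m)$, and Gronwall's inequality yields $1+m\le e^{B/2}$. Finally, $|\ell(w)|\le\epsilon(1+\|L\|_\infty)\|w\|$. ∎

### 3.3 Stabilization under approximate gain feedback

#### 3.3.1 Dirichlet case

**Theorem 2.** *Let $\hat K_1$ have accuracy $\epsilon$, with $\gamma=\epsilon e^{B/2}<\sqrt3$. Under the feedback (3.4), the solutions of the Dirichlet problem satisfy*

$$
\|u(t)\|_{H^1}\le Me^{-\rho(t-t_0)}\|u(t_0)\|_{H^1},\qquad
\rho=c+\pi^2\Big(1-\frac{\gamma}{\sqrt3}\Big).
$$

*Proof.* Set $z=w-x\,\ell(w)$. Then $z$ vanishes at both ends, $z_{xx}=w_{xx}$, and

$$
z_t=w_t-x\,\ell(w_t)=z_{xx}-cz-x\,\ell(z_{xx}).
$$

Multiply by $-z_{xx}$ and integrate. Since $\|x\|=1/\sqrt3$, Lemma 1 gives

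$$
\frac12\frac{d}{dt}\|z_x\|^2+c\|z_x\|^2
=-\|z_{xx}\|^2+\ell(z_{xx})\int_0^1xz_{xx}\,dx
\le-\Big(1-\frac\gamma{\sqrt3}\Big)\|z_{xx}\|^2 .
$$

As $z_x$ has mean zero, Wirtinger's inequality gives $\|z_{xx}\|\ge\pi\|z_x\|$. Thus $\|z_x\|$ decays at rate $\rho$.

Moreover, $(1-\gamma/\sqrt3)\|w\|\le\|z\|\le\|z_x\|$ and $w_x=z_x+\ell(w)$. Hence $\|z_x\|$ is equivalent to $\|w\|_{H^1}$, and by (3.3) to $\|u\|_{H^1}$. ∎

The hypothesis of [1, Theorem 6] is $\epsilon<1/\big(\sqrt{20}\,(1+Be^{2B})\big)$. Since $e^{B/2}\le1+Be^B$, it implies $\gamma<1/\sqrt{20}$. Theorem 2 then gives $\rho>c+8$, which exceeds the rate $c+\frac1{12}$ stated there.

#### 3.3.2 Neumann case

**Theorem 3.** *Let $q>\frac12$, and let $\hat K_1$ have accuracy $\epsilon$, with $\gamma=\epsilon e^{B/2}\le\frac12\sqrt{2q-1}$. Under the feedback (3.5), the solutions of the Neumann problem satisfy*

$$
\|u(t)\|\le Me^{-(c+1/8)(t-t_0)}\|u(t_0)\|.
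$$

*Proof.* Write $w_1=w(1,t)$. Expanding $0\le\|w_x+\frac x2w\|^2$ and integrating the cross term by parts gives $\|w_x\|^2\ge\frac14\|w\|^2-\frac12w_1^2$. By (3.6),

$$
\begin{aligned}
\frac12\frac d{dt}\|w\|^2+c\|w\|^2
&=-\|w_x\|^2-qw_1^2+w_1\ell(w)\\
&\le-\frac14\|w\|^2+\frac{\ell(w)^2}{4q-2}
\le-\frac18\|w\|^2 .
\end{aligned}
$$

Here we maximized over $w_1$ and then used Lemma 1. By (3.3), $\|w\|$ is equivalent to $\|u\|$. ∎

The hypotheses of [1, Theorem 7] are $q>1$ and $\epsilon<\sqrt{(q-1)/2}\,/(1+2Be^{4B})$. They imply $\gamma^2<(q-1)/2<(2q-1)/4$, so Theorem 3 applies and gives the stated rate.

## 4 Hyperbolic 2×2 system

The last plant is

$$
\begin{gathered}
u_t=-\lambda(x)u_x+\sigma(x)u+\omega(x)v,\qquad v_t=\mu(x)v_x+\theta(x)u,\\
u(0,t)=qv(0,t),\qquad v(1,t)=U(t),
\end{gathered}
\tag{4.1}
$$

with $q\ne0$, $\lambda,\mu\in C^1([0,1])$, $\lambda\ge C_\lambda>0$ and $\mu\ge C_\mu>0$. For each coefficient $h$, let $B_h$ be a bound on $|h|$. Put

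$$
\bar q=\max\{1,|q|\},\qquad b=\frac{B_\theta}{C_\mu},\qquad
A=\max\Big\{\frac{B_\sigma+B_\omega}{C_\lambda},\,b\Big\}.
$$

### 4.1 Backstepping feedback law design

By [16, Theorem A.1], there is a unique continuous solution on $\mathcal T$ of

$$
\begin{gathered}
\mu(x)\partial_xk_u-\partial_\xi(\lambda(\xi)k_u)=\sigma(\xi)k_u+\theta(\xi)k_v,\qquad
\mu(x)\partial_xk_v+\partial_\xi(\mu(\xi)k_v)=\omega(\xi)k_u,\\
k_u(x,x)=-\frac{\theta(x)}{\lambda(x)+\mu(x)},\qquad
k_v(x,0)=\frac{q\lambda(0)}{\mu(0)}k_u(x,0).
\end{gathered}
$$

(The sign of the $\mu'$ term is misprinted in [1].) These are the conditions under which, for any input,

$$
\beta=v-\int_0^x\big(k_u(x,\xi)u(\xi,t)+k_v(x,\xi)v(\xi,t)\big)d\xi
$$

satisfies $\beta_t=\mu\beta_x$. The exact gains are $k_{u1}=k_u(1,\cdot)$ and $k_{v1}=k_v(1,\cdot)$.

With $\tau=\int_0^1dx/\mu\le1/C_\mu$, we have $v(0,t+\tau)=\beta(0,t+\tau)=\beta(1,t)$, that is,

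$$
v(0,t+\tau)=U(t)-\int_0^1(k_{u1}u+k_{v1}v)\,d\xi .
\tag{4.2}
$$

Again, we use nothing else from the design.

### 4.2 Stabilization under approximate gain feedback

**Theorem 4.** *Let $\rho>0$ and $p\ge A+\rho/C_\lambda$. Let $\hat k_{u1}$ and $\hat k_{v1}$ have accuracy*

$$
\epsilon<\frac{\max\{1,\sqrt{2p}\}}{2\bar q}\,e^{-p-\rho/C_\mu}.
\tag{4.3}
$$

*Under the feedback $U=\int_0^1(\hat k_{u1}u+\hat k_{v1}v)\,d\xi$, the solutions of (4.1) satisfy*

$$
\|u(t)\|+\|v(t)\|\le Me^{-\rho(t-t_0)}\big(\|u(t_0)\|+\|v(t_0)\|\big).
\tag{4.4}
$$

*Proof.* Put $n(t)=e^{\rho t}(\|u(t)\|+\|v(t)\|)$ and $T=1/C_\lambda+1/C_\mu$. Fix $t\ge T$ and $x_0\in[0,1]$. The two characteristics through $(x_0,t)$ enclose the region

$$
\Delta=\Big\{(x,s):0\le x\le x_0,\quad
t-\int_x^{x_0}\frac{dy}{\lambda(y)}\le s\le t+\int_x^{x_0}\frac{dy}{\mu(y)}\Big\}.
$$

Let $m(x)$ be the maximum of $|u|$ and $|v|$ on the section of $\Delta$ at $x$. From any point of $\Delta$, both characteristics reach $x=0$ within $\Delta$. Along them, respectively,

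$$
\frac{du}{dx}=\frac{\sigma u+\omega v}{\lambda},\qquad
\frac{dv}{dx}=-\frac{\theta u}{\mu}.
$$

Hence $m(x)\le m(0)+A\int_0^xm$, and so $m(x_0)\le e^{Ax_0}m(0)$.

At a point $(0,s)\in\Delta$ we have $0\le t-x_0/C_\lambda-1/C_\mu\le s-\tau\le t$. Thus (4.2) and $u(0,s)=qv(0,s)$ give

$$
m(0)\le\bar q\,\epsilon\,e^{-\rho(t-x_0/C_\lambda-1/C_\mu)}\max_{[0,t]}n .
$$

It follows that $e^{\rho t}|u(x_0,t)|$ and $e^{\rho t}|v(x_0,t)|$ are both at most $\bar q\epsilon\,e^{\rho/C_\mu}e^{px_0}\max_{[0,t]}n$. Taking $L^2$ norms in $x_0$,

$$
n(t)\le\frac{2\bar q\epsilon\,e^{p+\rho/C_\mu}}{\max\{1,\sqrt{2p}\}}\,\max_{[0,t]}n,\qquad t\ge T.
$$

By (4.3) the factor is less than one. As in Theorem 1, $n\le\max_{[0,T]}n$ at all times.

For the initial interval, differentiate $E=\int_0^1(u^2/\lambda+\bar q^2v^2/\mu)\,dx$. The boundary terms are

$$
-u(1,t)^2+(q^2-\bar q^2)v(0,t)^2+\bar q^2U^2\le\bar q^2U^2 .
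$$

Both $U^2$ and the coupling terms are bounded by a constant times $E$. So $E$ grows at most exponentially, and $\max_{[0,T]}n\le Mn(0)$. ∎

### 4.3 The threshold of Vazquez and Krstic

Let $\bar c>0$ and $C=\min\{C_\lambda,C_\mu\}$. Theorem 10 of [1] asserts (4.4) with $\rho=\bar c/2$ whenever

$$
\epsilon<\epsilon^*=\frac{\sqrt{1+q^2}\,a_1+a_2}{D},\qquad
a_1=\sqrt{\frac{cC_\lambda}{4B_\lambda}}\,e^{-c},\qquad
a_2=\sqrt{\frac{cC_\mu}{4B_\mu}}\,e^{-c/2}.
\tag{4.5}
$$

We read its undefined $M_\lambda,M_\mu$ as $B_\lambda,B_\mu$, as its proof does. The remaining constants are $D=1+2\kappa$ and $c=2\bar c/C+2\delta$, where

$$
\delta=\max\Big\{\frac{2B_\sigma+B_\omega\big(1+\kappa(1+\sqrt{B_\lambda/C_\lambda})\big)}{C_\lambda},\
\frac{B_\mu B_\omega(1+\kappa)}{C_\lambda C_\mu}\Big\},
$$

$$
\kappa=\frac{q\lambda(0)}{\mu(0)}\,\frac{B_\theta}{C}\,
\exp\frac{(1+q)(B_{\lambda'}+B_{\mu'}+B_\sigma+B_\omega+B_\theta)}{C}.
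\tag{4.6}
$$

**Remark 2 (a counterexample).** Take $\lambda=\mu=\omega=1$, $\sigma=0$, $\theta=-k^2$ and $q,k>0$. With a constant input, the plant has the equilibrium

$$
u=q\cosh kx+\frac{\sinh kx}{k},\qquad v=u_x,\qquad v(0)=1 .
$$

By (4.2), this is a closed-loop equilibrium if both exact gains are increased by the constant

$$
\eta=\Big(\int_0^1(u+v)\,dx\Big)^{-1}\le\frac1{q+(\sinh k)/k}.
$$

Set $B_\theta=k^2$ and fix $\bar c$ and all the other bounds. Let $q\to\infty$ with $k\to0$, or $k\to\infty$ with $q\to0$, in either case so that $\kappa\to0$. Then $\eta\to0$, while $\epsilon^*\ge a_2/D$ stays bounded away from zero. So (4.5) does not guarantee decay for all parameters.

The next result identifies what remains true.

**Corollary 1.** *Let $\kappa\ge0$ be any number, and define $\delta,c,a_1,a_2,D,\epsilon^*$ from it as above. Then (4.4) holds with $\rho=\bar c/2$ in each of the following cases:*

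*(i) $D\ge4\bar q^2e^b$ and $\epsilon<\epsilon^*$;*

*(ii) $D\ge e^b$ and $\epsilon<\min\{a_1/\bar q,\,a_2\}/D$.*

*Proof.* We have $\rho/C=c/4-\delta/2$ and $A\le\delta+b$. So $p=c/4+\delta/2+b$ is admissible in Theorem 4, and the right side of (4.3) is at least

$$
\epsilon_0=\frac{\max\{1,\sqrt{c/2}\}}{2\bar q}\,e^{-c/2-b}.
$$

In case (i), $a_1,a_2\le\frac12\sqrt c\,e^{-c/2}$ gives $\epsilon^*\le\frac{1+\sqrt2}{8\bar q}\sqrt c\,e^{-c/2-b}\le\epsilon_0$. In case (ii), $a_1\le\frac12e^{-c/2}$ gives $a_1/(\bar qD)\le\epsilon_0$. ∎

Case (i) is the printed theorem with one extra hypothesis. For $q>0$ and $\kappa$ as in (4.6), that hypothesis holds for all sufficiently large $B_\theta$.

Case (ii) is what the Lyapunov argument of [1] yields after two repairs. First, that argument must absorb two boundary terms separately, one with weight $\bar q^{-2}$. This gives $\min\{a_1/\bar q,a_2\}$ in place of the numerator of (4.5). Second, $\kappa$ is meant to bound the kernels, but $k_u(x,x)$ does not vanish as $q\to0$. The natural repair replaces $q$ by $|q|$ in (4.6), and the first factor by $\max\{1,|q|\lambda(0)/\mu(0)\}$. Then $\kappa\ge be^b$, so $D\ge e^b$ holds for all parameters.

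## 5 Conclusion

For the two hyperbolic benchmarks, robustness to a small gain error follows from a delay identity and Gronwall's inequality in $x$. The admissible error is expressed directly in the plant coefficients, without estimating any kernel. For the two parabolic benchmarks, one elementary kernel bound and one energy identity per case suffice. These arguments recover the PIDE and Dirichlet theorems of [1] in full, and the Neumann and 2×2 theorems with the corrections described above.

## References

[1] R. Vazquez and M. Krstic, Gain-only neural operators for PDE backstepping, arXiv:2403.19344. Theorem numbers refer to the extended version, which includes the 2×2 system.

[2] L. Bhan, Y. Shi and M. Krstic, Neural operators for bypassing gain and control computations in PDE backstepping, arXiv:2302.14265.

[3] M. Krstic, L. Bhan and Y. Shi, Neural operators of backstepping controller and observer gain functions for reaction-diffusion PDEs, arXiv:2303.10506.

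[4] J. Auriol, K. Morris and F. Di Meglio, Late-lumping backstepping control of partial differential equations, *Automatica* 100 (2019), 247–259.

[5] M. Riesmeier and F. Woittennek, Late lumping of transformation-based feedback laws for boundary control systems, arXiv:2211.01238.

[6] J.-P. Humaloja and N. Bekiaris-Liberis, Stabilization of a class of large-scale systems of linear hyperbolic PDEs via continuum approximation of exact backstepping kernels, arXiv:2403.19455.

[7] T. Li, *Controllability and Observability for Quasilinear Hyperbolic Systems*, AIMS, 2010.

[8] F. Woittennek and J. Rudolph, Controller canonical forms and flatness based state feedback for 1D hyperbolic systems, *IFAC Proceedings Volumes* 45 (2012).

[9] M. Krstic, Approximate feedback linearization for a nonlinear hyperbolic PDE class, Part II: Neural operator, arXiv:2607.04362.

[10] H. O. Fattorini, Boundary control systems, *SIAM J. Control* 6 (1968), 349–385.

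[11] G. Greiner, Perturbing the boundary conditions of a generator, *Houston J. Math.* 13 (1987), 213–229.

[12] I. Karafyllis and M. Krstic, ISS in different norms for 1-D parabolic PDEs with boundary disturbances, arXiv:1605.01364.

[13] V. A. Marchenko, *Sturm–Liouville Operators and Applications*, Birkhäuser, 1986.

[14] M. Krstic and A. Smyshlyaev, Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays, *Systems Control Lett.* 57 (2008), 750–758.

[15] A. Smyshlyaev and M. Krstic, Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations, *IEEE Trans. Automat. Control* 49 (2004), 2185–2202.

[16] J.-M. Coron, R. Vazquez, M. Krstic and G. Bastin, Local exponential $H^2$ stabilization of a 2×2 quasilinear hyperbolic system using backstepping, *SIAM J. Control Optim.* 51 (2013), 2005–2035.
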